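# Generic duality gaps in programmings with constraints of convex processes

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

Let $(X,Y)$ and $(Z,W)$ be dual pairs of real linear spaces, both pairings being written $\langle\ ,\ \rangle$. Let $A$ be a closed convex process from $X$ to $Z$, that is, a set-valued mapping whose graph is a weakly closed convex cone. Its adjoint is $A^*w=\{v\in Y;\ \langle u,w\rangle\le\langle x,v\rangle \text{ whenever } u\in Ax\}$. A weakly continuous linear mapping $T:X\to Z$ and elements $y\in Y$, $z\in Z$ determine two problems:

(P₁) Find $M=\inf\{\langle x,y\rangle;\ z\in Ax+Tx\}$,

(D₁) Find $M^*=\sup\{\langle z,w\rangle;\ y\in A^*w+T^*w\}$.

If $\operatorname{graph}A=P\times(-Q)$ for closed convex cones $P$ and $Q$, they are the linear programs

(P₂) $\inf\{\langle x,y\rangle;\ x\in P,\ Tx-z\in Q\}$,

(D₂) $\sup\{\langle z,w\rangle;\ w\in Q^\circ,\ y-T^*w\in P^\circ\}$,

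where $C^\circ$ is the set of functionals which are $\ge-1$ on $C$.

When both problems are consistent, the *duality gap* $M-M^*$ is finite and nonnegative. In Banach spaces we call (P₁) *superconsistent* if it remains consistent under all small changes of $z$, and similarly (D₁) with respect to $y$. Norm duals are denoted by $Z'$ and $Y'$. The following theorem is classical.

THEOREM 0 (see [16] and [17; Theorems 17 and 18]). *Let the four spaces be Banach spaces with $W=Z'$ and $X=Y'$. If both problems are consistent and one of them is superconsistent, then $M=M^*$.*

Interior point conditions go back to Duffin [5] and Kretschmer [10], and much work has gone into weakening them. Kretschmer derived duality from the closedness of an auxiliary set. Nozawa [13] carried this over to convex processes, and obtained the closedness from local compactness of $P$ and further conditions, by means of results of Dieudonné [4] and Fan [8]. Later developments include quasi relative interiors [2] and refined conditions of closedness or duality type [1, 15].

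How much can be gained in this way? In finite dimensions gaps are exceptional; see Pataki–Tunçel [14], Schurr–Tits–O'Leary [18], Dür–Jargalsaikhan–Still [6] and, for closedness, Borwein–Moors [3]. In infinite dimensions gaps are known through particular examples [10, 20]. The converse results known to us, such as those of Zowe–Kurcyusz [21] and Ernst–Théra [7], concern the existence of multipliers for whole classes of objective functions.

We show that, in the sense of Baire category, Theorem 0 cannot be improved. Suppose that the paired spaces are Banach spaces which norm each other, that the graph of $A$ is not a linear subspace, and that $T$ ranges over a Banach space of operators containing the weakly continuous operators of rank one. Then, *for a generic pair of consistent problems, $M=M^*$ only if one of the two problems is superconsistent.* The converse also holds generically if $W=Z'$ or $X=Y'$. Here a consistent pair is specified by $T$ and one feasible solution of each problem. If $W=Z'$ and $X=Y'$, we obtain the same equivalence in the norm topology of $(T,y,z)$, among the problems having feasible solutions within a given large bound. These results are proved in § 2, for general convex programs.

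In § 3 we treat compact operators and obtain a zero–one law. Let $W=Z'$ and $X=Y'$, and let $P$ and $Q$ be not both subspaces. Then duality between (P₂) and (D₂) is generic if $P$ or $Q^\circ$ is weakly locally compact, and otherwise *a positive gap is generic*. Thus local compactness, which serves as a sufficient hypothesis in [13], is the exact dividing line. In § 4 we show that gaps are also generic for all bounded operators from $\ell^p$ to $\ell^q$ when $1<p,q<\infty$ and $p\ne q$, and for nonnegative square integrable kernels, the cones being the natural positive ones.

## § 2. A converse of the duality theorem

From now on $X,Y,Z,W$ are Banach spaces, and the norm of each is the supremum of the pairing over the unit ball of its partner. Topological terms refer to the norms unless we say "weakly". We write $B$ for a closed unit ball, and $\operatorname{cone}C=\{tc;\ t\ge0,\ c\in C\}$.

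We fix a Banach space $\mathcal T$ of weakly continuous linear mappings from $X$ to $Z$ whose norm dominates the operator norm. We assume that $\mathcal T$ contains $b\otimes c:x\mapsto\langle x,b\rangle c$ for all $b\in Y$ and $c\in Z$. By the closed graph theorem, $\|b\otimes c\|\le\text{const.}\,\|b\|\|c\|$.

Let $\Phi$ be a proper, convex, weakly lower semicontinuous function on $X\times Z$, and put

$$\Psi(v,w)=\inf_{x,u}\{\Phi(x,u)+\langle x,v\rangle-\langle u,w\rangle\}.$$

We study the problems

(P) Find $M=\inf_x\{\Phi(x,z-Tx)+\langle x,y\rangle\}$,

(D) Find $M^*=\sup_w\{\Psi(y-T^*w,w)+\langle z,w\rangle\}$.

They are (P₁) and (D₁) when $\Phi$ is $0$ on $\operatorname{graph}A$ and $\infty$ elsewhere. Replacing $(\Phi,T,y,z)$ by $(\tilde\Phi,-T^*,-z,-y)$, where $\tilde\Phi(w,v)=-\Psi(-v,w)$, interchanges (P) and (D) up to sign. Hence each argument below has a dual counterpart.

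Let $\operatorname{dom}\Phi$ and $\operatorname{dom}\Psi$ be the sets where these functions are finite. For $\xi=(x,u)\in\operatorname{dom}\Phi$ and $\eta=(v,w)\in\operatorname{dom}\Psi$, put

$$[\xi,\eta]=\langle x,v\rangle-\langle u,w\rangle,\qquad \gamma(\xi,\eta)=\Phi(\xi)-\Psi(\eta)+[\xi,\eta].$$

The definition of $\Psi$ and the biconjugate theorem give

$$\inf_{\xi}\gamma(\xi,\eta)=0\ \text{ for each }\eta,\qquad \inf_\eta\gamma(\xi,\eta)=0\ \text{ for each }\xi.\tag{2.1}$$

We call $\Phi$ *trivial* if $\gamma\equiv0$. In that case consistent problems never have a gap. For a convex process, triviality means that the graph is a linear subspace.

DEFINITION 1. We set $\Omega=\mathcal T\times\operatorname{dom}\Phi\times\operatorname{dom}\Psi$. With $\omega=(T,\xi,\eta)\in\Omega$ we associate the problems (P) and (D) for

$$z=u+Tx,\qquad y=v+T^*w.$$

The distance between two points of $\Omega$ is the sum of the distances between the respective $T,x,u,\Phi(\xi),v,w,\Psi(\eta)$. The sets $\mathcal T\times\{(\xi,\eta)\}$ are called *fibres*.

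Thus $x$ and $w$ are feasible solutions whose objective values differ by $\gamma(\xi,\eta)$. Every pair of consistent problems arises in this way. The graph of a semicontinuous function is a $G_\delta$ set, so $\Omega$ is completely metrizable. Since $\Phi$ and $\Psi$ are continuous on segments in their domains, moving $\xi$ or $\eta$ along a segment is continuous in $\Omega$.

A property is *generic* if it holds outside a meagre set. A set $E$ is *porous* if for each $e\in E$ there is $\rho>0$ such that, for all small $s>0$, the ball of radius $s$ about $e$ contains a ball of radius $\rho s$ disjoint from $E$. Countable unions of porous sets are called $\sigma$-*porous*. They are meagre.

Our main result is

THEOREM 1. *There is a set $N$, $\sigma$-porous in $\Omega$ and in every fibre, such that the following hold for all $\omega\in\Omega\setminus N$.*

(1) *If* (P) *is not superconsistent, then $x$ is optimal for* (P). *If* (D) *is not superconsistent, then $w$ is optimal for* (D). *If neither is superconsistent, then $M-M^*=\gamma(\xi,\eta)$.*

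(2) *Assume that $W=Z'$ or $X=Y'$. If one of the problems is superconsistent, then $M=M^*$.*

*If $\Phi$ is nontrivial, then $\gamma>0$ on a dense open subset of $\Omega$. In this case the points at which $M=M^*$ although neither problem is superconsistent form a meagre set.*

The proof needs three lemmas. We put

$$C_l=\{(x,u);\ \|x\|\le l,\ \|u\|\le l,\ \Phi(x,u)\le l\},$$
$$D_l(T)=\{u+Tx;\ (x,u)\in C_l\},\qquad D(T)=\bigcup_lD_l(T).$$

The sets $C_l^*$, $D_l^*(T)$ and $D^*(T)$ are defined likewise from $-\Psi$ and $v+T^*w$. Superconsistency means $z\in\operatorname{int}D(T)$ for (P), and $y\in\operatorname{int}D^*(T)$ for (D).

The first lemma is a known form of the open mapping theorem.

LEMMA 1. (1) *Let $K\subset Z$ be the image of a bounded closed convex subset of a Banach space under a bounded linear mapping. If $0\le\varepsilon<\delta$ and the closure of $K+\varepsilon B$ contains $z+\delta B$, then $K$ contains the open ball of radius $\delta-\varepsilon$ about $z$.*

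(2) *If $\operatorname{cone}(D(T)-z)=Z$, then $z\in\operatorname{int}D_l(T)$ for some $l$. The set of such $(T,z)$ is open.*

PROOF. (1) The separation theorem gives $\overline K\supset z+(\delta-\varepsilon)B$. A set $K$ of this kind has the same interior as its closure (Jameson [9], Robinson [16]).

(2) We have $Z=\bigcup_m m(D_m(T)-z)$. By Baire's theorem and (1), some $D_m(T)$ has an interior point $z_1$. There are $t>0$ and $l\ge m$ with $z+t(z-z_1)\in D_l(T)$, so $z\in\operatorname{int}D_l(T)$ by convexity. Openness follows from (1), because $D_l(T)\subset D_l(T_1)+l\|T-T_1\|B$. ∎

For a positive integer $k$, let $E_k$ be the set of $\omega$ for which there is a sequence $\xi_n=(x_n,u_n)$ in $\operatorname{dom}\Phi$ with

$$\|x_n\|\le k,\quad u_n+Tx_n\to z,\quad \limsup_n\{\Phi(\xi_n)-\Phi(\xi)+\langle x_n-x,y\rangle\}\le-1/k.\tag{2.2}$$

Since $T,x,y,z$ and $\Phi(\xi)$ depend continuously on $\omega$, a diagonal argument shows that $E_k$ is closed.

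LEMMA 2. *Given $k$ and $\omega_0\in\Omega$, there are $b\in Y$, a number $l$ and an open neighborhood $U$ of $\omega_0$ with the following properties. For $\omega\in U$ we have $\xi\in C_l$. For $\omega\in U\cap E_k$ there are $(x_n,u_n)\in C_l$ such that $h_n=x_n-x$ satisfies*

$$u_n-u+Th_n\to0,\qquad \langle h_n,b\rangle\ge1.\tag{2.3}$$

PROOF. Quantities belonging to $\omega_0$ carry the subscript $0$. By (2.1) there is $\bar\eta=(\bar v,\bar w)$ with $\gamma(\xi_0,\bar\eta)<1/(4k)$. We take $U$ bounded and so small that $\gamma(\xi,\bar\eta)<1/(4k)$ on $U$.

Let $\omega\in U\cap E_k$ and let $\xi_n$ satisfy (2.2). Then $u_n-u+Th_n\to0$, and hence

$$-\frac1{4k}<\gamma(\xi_n,\bar\eta)-\gamma(\xi,\bar\eta)=\Phi(\xi_n)-\Phi(\xi)+\langle h_n,\bar v+T^*\bar w\rangle+o(1).$$

Comparison with (2.2) gives

$$\liminf_n\langle h_n,\bar v+T^*\bar w-y\rangle\ge\frac3{4k}.$$

Put $b=2k(\bar v+T_0^*\bar w-y_0)$. Since $\|h_n\|\le k+\|x\|$, we may shrink $U$ so that the last inequality implies $\langle h_n,b\rangle\ge1$ for large $n$. For large $n$ we also have

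$$\|u_n\|\le\|z\|+k\|T\|+1,\qquad \Phi(\xi_n)\le\Phi(\xi)+(k+\|x\|)\|y\|.$$

These bounds are uniform on $U$, which provides $l$. It remains to discard finitely many terms. ∎

The next lemma uses perturbations of rank one. Such perturbations are familiar from the theory of the distance to nonsurjectivity of a convex process (Lewis [11]).

LEMMA 3. *The set of $\omega\in E_k$ at which* (P) *is not superconsistent is porous in $\Omega$ and in every fibre.*

PROOF. Let $\omega_0$ be such a point and take $b,l,U$ from Lemma 2. By Lemma 1, $z_0$ is not interior to the closure of $D_l(T_0)$. For $s>0$ we can therefore separate $D_l(T_0)$ from a point within distance $s^2$ of $z_0$. This gives $\varphi\in Z'$ with $\|\varphi\|=1$ and

$$\varphi\ge\varphi(z_0)-s^2\quad\text{on }D_l(T_0).\tag{2.4}$$

Choose $c\in Z$ with $\|c\|=1$ and $\varphi(c)\ge1/2$, and put

$$\omega_s=(T_0+s\,b\otimes c,\ \xi_0,\ \eta_0),\qquad \rho=\frac1{4(1+\|T_0\|+2l)}.$$

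The point $\omega_s$ lies in the fibre of $\omega_0$, at distance $O(s)$ from $\omega_0$. It suffices to show that the ball of radius $\rho s$ about $\omega_s$ misses $E_k$ for small $s$.

Let $s<1/4$ be so small that this ball lies in $U$, and suppose that it contains some $\omega\in E_k$. Write $T=T_0+s\,b\otimes c+R$, where $\|R\|\le\rho s$. By (2.3),

$$u_n+T_0x_n=u+T_0x-s\langle h_n,b\rangle c-Rh_n+o(1).$$

Applying $\varphi$, we get

$$\varphi(u_n+T_0x_n)\le\varphi(z_0)+(1+\|T_0\|)\rho s-\frac s2+2l\rho s+o(1)=\varphi(z_0)-\frac s4+o(1).$$

This contradicts (2.4). ∎

PROOF OF THEOREM 1. Let $N$ be the union over $k$ of the sets in Lemma 3 and of their dual counterparts.

(1) If $x$ is not optimal, then a constant sequence satisfies (2.2) for some $k$. Since $\omega\notin N$, (P) is then superconsistent. The assertion on $w$ is dual to this, and the last assertion follows from the first two.

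(2) By symmetry we may assume $W=Z'$. The function

$$p(\zeta)=\inf_{x'}\{\Phi(x',\zeta-Tx')+\langle x',y\rangle\}$$

is convex, and $\inf_\zeta\{p(\zeta)-\langle\zeta,w'\rangle\}=\Psi(y-T^*w',w')$. As (D) is consistent, $p$ has a continuous affine minorant. Hence $M^*$ is the value at $z$ of the lower semicontinuous hull of $p$, and there are $\xi_n=(x_n,u_n)$ with

$$u_n+Tx_n\to z,\qquad \Phi(\xi_n)+\langle x_n,y\rangle\to M^*.\tag{2.5}$$

If (P) is superconsistent, then $p$ is bounded above near $z$ by Lemma 1. So $p$ is continuous at $z$, and $M=M^*$. This classical case does not require $\omega\notin N$.

Suppose that (D) is superconsistent and (P) is not. For any $b\in Y$ there are $\varepsilon>0$ and $(v',w')\in\operatorname{dom}\Psi$ with $y+\varepsilon b=v'+T^*w'$. Then

$$\Phi(\xi_n)+\langle x_n,y\rangle+\varepsilon\langle x_n,b\rangle\ge\Psi(v',w')+\langle u_n+Tx_n,w'\rangle.\tag{2.6}$$

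Thus $\langle x_n,b\rangle$ is bounded below for every $b$, and $\{x_n\}$ is bounded by the uniform boundedness principle. Since $\omega\notin N$, the point $\omega$ belongs to no $E_k$. Therefore (2.5) gives $M^*\ge\Phi(\xi)+\langle x,y\rangle\ge M$.

Finally, $\gamma$ is continuous on $\Omega$, and

$$\gamma(\xi',\eta')-\gamma(\xi',\eta)-\gamma(\xi,\eta')+\gamma(\xi,\eta)=[\xi'-\xi,\eta'-\eta].$$

Suppose that $\gamma$ vanishes near $(\xi,\eta)$. By moving along segments and using bilinearity, we see that the right side vanishes for all $\xi'\in\operatorname{dom}\Phi$ and $\eta'\in\operatorname{dom}\Psi$. Hence $\gamma(\xi',\eta')=\gamma(\xi',\eta)+\gamma(\xi,\eta')$. By (2.1) both summands vanish identically, so $\Phi$ is trivial. ∎

The closedness conditions of [10] and [13] correspond here to the set

$$H=\{(u'+Tx',t);\ t\ge\Phi(x',u')+\langle x',y\rangle\}\subset Z\times\mathbb R$$

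and to its dual counterpart $H^*$.

COROLLARY 1. *Let $W=Z'$ and $X=Y'$, and let $\Phi$ be nontrivial. For generic $\omega\in\Omega$ the following are equivalent:*

(a) *$M=M^*$.*

(b) *$H$ or $H^*$ is weakly closed.*

(c) (P) *or* (D) *is superconsistent.*

PROOF. Theorem 1 gives (a) ⇒ (c), and (2.5) and its dual give (b) ⇒ (a). Let (D) be superconsistent. For a convergent sequence in $H$, the corresponding $x_n$ are bounded by (2.6). A weak cluster point of $\{x_n\}$ shows that the limit belongs to $H$. So the convex set $H$ is closed, and hence weakly closed. Together with the dual argument, this proves (c) ⇒ (b). ∎

The conclusion does not depend on including feasible solutions among the data. Every consistent pair belongs, for large $r$, to

$$\Delta_r=\{(T,y,z);\ z\in D_r(T),\ y\in D_r^*(T)\}.$$

THEOREM 2. *Let $W=Z'$ and $X=Y'$, let $\Phi$ be nontrivial, and let $r$ be an integer such that $C_{r-1}$ and $C^*_{r-1}$ are nonempty. Then $\Delta_r$ is closed in $\mathcal T\times Y\times Z$. At a generic point of $\Delta_r$, we have $M=M^*$ if and only if* (P) *or* (D) *is superconsistent.*

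PROOF. For integers $l\ge r$ put

$$M_l(T,y,z)=\inf\{\Phi(x,u)+\langle x,y\rangle;\ (x,u)\in C_l,\ u+Tx=z\},$$

and define $M_l^*$ dually. Suppose that $(T_n,y_n,z_n)\to(T,y,z)$ and $(x_n,z_n-T_nx_n)\in C_l$. The balls of $X$ are weakly compact, so a subnet of these points converges weakly to some $(x,z-Tx)\in C_l$. This and the dual argument show that $\Delta_r$ is closed, and that the finite functions $M_l$ and $-M_l^*$ are lower semicontinuous on $\Delta_r$.

The "if" part holds everywhere, by the classical case in the proof of Theorem 1 and its dual. The points of $\Delta_r$ at which neither problem is superconsistent form a closed set. Let $V$ be its interior in $\Delta_r$. It is enough to prove that $M>M^*$ generically in $V$.

Let $\Omega_r$ be the open set of $\omega$ for which all the inequalities defining $\xi\in C_r$ and $\eta\in C_r^*$ are strict. The continuous mapping $\omega\mapsto(T,y,z)$ takes $\Omega_r$ onto a dense subset of $\Delta_r$, since $\xi$ and $\eta$ can be moved towards $C_{r-1}$ and $C_{r-1}^*$. By Theorem 1, there is therefore a dense subset of $V$ on which

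$$M_l=M_r>M_r^*=M_l^*\quad\text{for all }l\ge r.$$

By semicontinuity, the strict inequality holds on a dense open subset of $V$. The equalities hold at all common points of continuity of the $M_l$ and $M_l^*$ in $V$, and these points are generic. Since $M=\inf_lM_l$ and $M^*=\sup_lM^*_l$, the assertion follows. ∎

## § 3. Compact operators and local compactness

We now assume that every member of $\mathcal T$ is compact. Then the adjoints are compact too, and the alternative in Theorem 1 can be decided from $\Phi$.

DEFINITION 2. A convex set $D$ is *thick* if $D+F$ has an interior point for some finite dimensional subspace $F$.

For a convex process, the sets $D(0)$ and $D^*(0)$ below are the ranges of $A$ and $A^*$.

THEOREM 3. *Let $\mathcal T$ consist of compact operators.*

(1) *Suppose that neither $D(0)$ nor $D^*(0)$ is thick. Then neither problem is superconsistent at any point of $\Omega$, and $M-M^*=\gamma(\xi,\eta)$ outside a $\sigma$-porous set. Moreover, if $\Sigma\subset\Omega$ is $\sigma$-compact, then for generic $S\in\mathcal T$ this equality holds at every point of*

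$$\Sigma+S=\{(T+S,\xi,\eta);\ (T,\xi,\eta)\in\Sigma\}.$$

(2) *Suppose that $D(0)$ is thick and $W=Z'$, or that $D^*(0)$ is thick and $X=Y'$. Then one of the problems is superconsistent on a dense open subset of $\Omega$, and $M=M^*$ generically.*

In case (1), consider a continuous family with any finite number of parameters on which $\gamma>0$. One arbitrarily small change of the operator produces a gap in all its members at once.

LEMMA 4. *If $D(T)$ is not thick, then $D_l(T)+C$ is nowhere dense for every $l$ and every compact set $C$, and $D(T+S)$ is not thick for any $S\in\mathcal T$.*

PROOF. Suppose that the closure of $D_l(T)+C$ contains a ball of radius $\delta$. Let $C'$ be the convex hull of a finite $\delta/2$-net of $C$. By Lemma 1, (1), the set $D_l(T)+C'$ has an interior point, so $D(T)$ is thick. This proves the first assertion.

If $F$ is finite dimensional, then $D(T+S)+F$ is covered by countably many sets $D_l(T)+C$ with $C$ compact. Hence it is meagre. ∎

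PROOF OF THEOREM 3. (1) The first assertions follow from Lemma 4, its dual and Theorem 1. For the last one we may assume that $\Sigma$ is compact. It suffices to show, for each $k$, that the open set $\{S;\ (\Sigma+S)\cap E_k=\emptyset\}$ is dense, since the dual statement follows in the same way. As $\Sigma$ may be replaced by a translate, we need only find arbitrarily small $S$ in this set.

Cover $\Sigma$ by neighborhoods $U_1,\dots,U_m$ from Lemma 2, with functionals $b_1,\dots,b_m$ and a common $l$. The closed convex hull $C$ of

$$\{Th-u;\ (T,\xi,\eta)\in\Sigma,\ \|h\|\le2l\}$$

is compact. The closure $G$ of $D_l(0)+C$ is convex and contains $0$. For a finite dimensional subspace $F$, the set $\mathbb RG+F$ is covered by the sets $\pm j(G+(F\cap B))$, $j=1,2,\dots$, so it is meagre by Lemma 4. We can thus choose successively arbitrarily small vectors

$$c_i\notin\mathbb RG+\operatorname{span}\{c_1,\dots,c_{i-1}\},\qquad i=1,\dots,m.\tag{3.1}$$

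Put $S=\sum b_i\otimes c_i$, taken so small that $\Sigma+S\subset\bigcup U_i$.

Suppose that a point of $\Sigma+S$ lies in $E_k\cap U_j$. By (2.3),

$$u_n+(Th_n-u)+Sh_n\to0,\qquad\langle h_n,b_j\rangle\ge1.$$

Along a subsequence, $\langle h_n,b_i\rangle\to t_i$ for all $i$. Then $-\sum t_ic_i\in G$ and $t_j\ne0$. The largest $i$ with $t_i\ne0$ violates (3.1).

(2) By symmetry, let $D(0)$ be thick and $W=Z'$. Openness follows from Lemma 1, and generic duality will follow from Theorem 1. So we have to find a point with a superconsistent problem in a given nonempty open set $V\subset\Omega$.

For a finite dimensional subspace $F$, consider the condition

$$\operatorname{cone}(D(T)-z)+F=Z.\tag{3.2}$$

By Lemma 4 every $D(T)$ is thick, so (3.2) holds for some $F$ and some point $z$ of $D(T)$. If it holds at one end of a segment in $D(T)$, it holds at the inner points of that segment. Hence some $\omega\in V$ satisfies (3.2) for some $F$. Choose such $\omega$ and $F$ with $\dim F$ least. If $F=\{0\}$, then (P) is superconsistent by Lemma 1. Assume that $F\neq\{0\}$.

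We claim that $\Lambda(h,e)=e+Th$ is injective on the linear space $L=\operatorname{cone}(\operatorname{dom}\Phi-\operatorname{dom}\Phi)$. Otherwise there are $\xi_i=(x_i,u_i)\in\operatorname{dom}\Phi$, $i=1,2$, with $\Lambda\xi_1=\Lambda\xi_2$ and $x_1\ne x_2$. Replace $\xi$ by $(1-t)\xi+t(\xi_1+\xi_2)/2$ and $T$ by $T+b\otimes c$, where $t>0$, $0\ne c\in F$ and $\langle x_1-x_2,b\rangle\ne0$. For small $t$ and $c$ the new point lies in $V$ and still satisfies (3.2). The new $\xi$ can be moved within $\operatorname{dom}\Phi$ in both directions $\pm(\xi_1-\xi_2)$, so the new $\operatorname{cone}(D(T)-z)$ contains $\pm c$. We may then replace $F$ by a complement of $\mathbb Rc$ in $F$. This contradicts minimality and proves the claim.

By (3.2), Baire's theorem and Lemma 1, there are $m$ and $\delta>0$ with

$$\delta B\subset\Lambda(C_m-C_m)+(F\cap mB).$$

When an element of $\Lambda(L)\cap\delta B$ is decomposed in this way, its second component lies in the finite dimensional space $F\cap\Lambda(L)$. It follows that $\Lambda^{-1}$ is bounded on $\Lambda(L)$.

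Given $b\in Y$, the Hahn–Banach theorem now yields $w_1\in W$ such that

$$\langle h,b\rangle=\langle e+Th,w_1\rangle\quad\text{for all }(h,e)\in L.$$

So $[\,\cdot\,,(b-T^*w_1,w_1)]$ is constant on $\operatorname{dom}\Phi$, and $(v+b-T^*w_1,\,w+w_1)\in\operatorname{dom}\Psi$. Thus $y+b\in D^*(T)$ for every $b$, and (D) is superconsistent. ∎

COROLLARY 2. *Consider* (P₂) *and* (D₂), *where $W=Z'$, $X=Y'$, the operators in $\mathcal T$ are compact, and $P$ and $Q$ are not both linear subspaces. If $P$ or $Q^\circ$ is weakly locally compact, then $M=M^*$ on a dense open subset of $\Omega$. Otherwise $M>M^*$ generically in $\Omega$, and in $\Delta_r$ for every integer $r\ge1$.*

PROOF. Here $D(0)=-Q$ and $D^*(0)=P^\circ$. In view of Theorems 0–3 and symmetry, it suffices to see that $P^\circ$ is thick exactly when $P$ is weakly locally compact. This is essentially due to Fan [8]; we include the argument.

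If $P^\circ$ is thick, then $P^\circ+\operatorname{span}\{y_1,\dots,y_m\}=Y$ for suitable $y_i$. The sets

$$K_t=\{x\in P;\ |\langle x,y_i\rangle|\le t\text{ for all }i\}$$

are then weakly bounded and weakly closed, hence weakly compact. So $P$ is weakly locally compact. Conversely, local compactness makes some set of the form $K_1$ bounded. Its polar $P^\circ+\operatorname{conv}\{\pm y_i\}$ then contains a ball. ∎

## § 4. Examples

All examples concern (P₂) and (D₂) with the natural positive cones. A point of $\Omega$ therefore has $x,v,w\ge0$ and $u\le0$.

EXAMPLE 1. *Let $X=\ell^p$ and $Z=\ell^q$, paired with their duals, where $1<p,q<\infty$ and $p\ne q$. Let $\mathcal T$ be the space of all bounded operators. Then $M>M^*$ generically.*

By Theorem 1 we have only to exclude superconsistency. If (D) is superconsistent, then $y+\delta B\subset D_l^*(T)$ for some $l$ and $\delta>0$. Pairing with $h\ge0$, we obtain

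$$\delta\|h\|\le l\|Th\|+\langle h,y\rangle.\tag{4.1}$$

Hence the images $Te_j$ of the unit vectors tend weakly to $0$, while their norms are eventually bounded away from $0$. Some subsequence is equivalent to the unit vector basis of $\ell^q$ ([12; Propositions 1.a.12 and 2.a.1]), and we may assume that $\sum|y_j|<\infty$ along it. Let $h$ be the sum of $n$ of the corresponding $e_j$. Then $\|Th\|$ is of exact order $n^{1/q}$. By (4.1) and the boundedness of $T$, it is also of exact order $n^{1/p}$, which is impossible. For (P) the same argument applies to $T^*$.

Generically all coordinates of $x,-u,v,w$ are positive. So these gaps occur although both problems have feasible solutions which, together with their slacks, are quasi interior in the sense of [2].

EXAMPLE 2. *Let all four spaces be $L^2(0,1)$, and let $\mathcal T$ be the space of operators with kernels in $L^2((0,1)^2)$. Then $M>M^*$ generically in $\Omega$, and also in the closed subset $\Omega_+$ where the kernel is nonnegative.*

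Take unit vectors $c_n\ge0$ with disjoint supports. They tend weakly to $0$, so the positive cone is not weakly locally compact. Corollary 2 gives the first assertion.

For the second, fix $b\ge0$ and $k$. The points of $\Omega_+$ for which some $h$ satisfies

$$\|h\|\le k,\qquad Th\ge u,\qquad\langle h,b\rangle\le-1/k$$

form a closed set, by weak compactness. Suppose that it contains $(T+\varepsilon b\otimes c_n,\xi,\eta)$ for some $\varepsilon>0$ and all $n$. Then $\varepsilon c_n/k\le Th_n-u$ with $\|h_n\|\le k$, and pairing with $c_n$ gives

$$\varepsilon/k\le k\|T^*c_n\|+|\langle u,c_n\rangle|\to0,$$

which is absurd. Hence the set is nowhere dense in $\Omega_+$.

Let $k$ vary, and let $b$ run through a countable dense subset of $P$. We find that generically the feasible set of (P₂) is exactly $x+P$. The same argument with $T+\varepsilon c_n\otimes b$, applied to the inequalities $T^*h\le v$ and $\langle b,h\rangle\ge1/k$, shows that generically the feasible set of (D₂) is $\{w';\ 0\le w'\le w\}$. Since $y\ge0$, $Tx\ge0$ and $z\le Tx$, we get $M=\langle x,y\rangle$ and $M^*\le\langle Tx,w\rangle$. Thus $M-M^*\ge\langle x,v\rangle$, which is positive on a dense open set.

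EXAMPLE 3. Gaps also occur almost surely in a simple random model. Let all spaces be $\ell^2$, let $\alpha,\beta\in\ell^2$ have positive coordinates, and let $T=(\alpha_i\beta_jg_{ij})$, where the $g_{ij}$ are independent standard normal variables. Almost surely $T$ is a Hilbert–Schmidt operator. Fix $x,w\ge0$, not both zero, and put $z=Tx-\alpha$ and $y=T^*w+\beta$.

If $x+h$ is feasible, then $\sum_j\beta_jg_{ij}h_j\ge-1$ for all $i$. The vectors $(\beta_jg_{ij})_j$, $i=1,2,\dots$, are independent, and their common law has full support in $\ell^2$. So they are almost surely dense, which forces $h=0$. Likewise $w$ is the only feasible solution of (D₂). Almost surely, therefore,

$$M-M^*=\langle x,\beta\rangle+\langle\alpha,w\rangle>0.$$

EXAMPLE 4. The assumption in Theorem 1, (2) cannot be omitted, as the game of choosing the larger integer shows (cf. Wald [19]). Let $X=W=\ell^1$ and $Y=Z=\ell^\infty$, and let $\mathcal T$ be the space of bounded matrices. Let $t_{ij}=2$ for $j\ge i$ and $t_{ij}=1$ for $j<i$, and let $y=z=(1,1,\dots)$. For all data within a small distance $\varepsilon$ of these, both problems are superconsistent. Letting $i\to\infty$ in the constraints of (P₂) and $j\to\infty$ in those of (D₂), we obtain

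$$M\ge\frac{(1-\varepsilon)^2}{1+\varepsilon}>\frac{(1+\varepsilon)^2}{2-\varepsilon}\ge M^*.$$

REMARK. Our theorems say nothing about a single operator with special structure, for which duality may well hold without superconsistency. They show that, for nontrivial $\Phi$, all such cases together form a meagre subset of $\Omega$.
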